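# The spread of deviant behavior by imitation is undecidable on a fixed finite network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cooperate-defect model of Rajtmajer, Griffin, Mikesell and Squicciarini, in which users on a graph adjust mixed strategies by imitating better-paid neighbors. Fix any prisoner's dilemma with rational payoffs in which mutual defection pays a positive amount. We construct one finite graph and a computable sequence of rational initial strategy vectors, each of which converges to one of two equilibria. In the first, 99% of the users always cooperate. In the second, those users cooperate with probability at most 0.01. Which equilibrium is reached is undecidable. The same graph and initial vectors serve for every step size in $(0,1]$ and for the continuous-time limits. For each fixed rational step size in $(0,1]$, we also show that Lyapunov stability of a given non-consensus equilibrium on a given graph is undecidable. Both results rest on a realization of a universal class of piecewise linear systems near such equilibria.

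## I. Introduction

Trolling and harassment can spread through an online community when users copy peers who appear to profit from them. Moderators would like to know in advance whether this will happen.

Rajtmajer et al. [1] proposed a model for such forecasts. Users play a prisoner's dilemma with their neighbors and drift toward the mixed strategies of those who earn more. The forecast is the final strategy vector, obtained by running the model until it settles. On a complete graph, everyone adopts the most deviant initial strategy. On other graphs the authors observed convergence to equilibria with several coexisting strategies, which they call Type 3. They left the stability of these equilibria unresolved.

We show that neither the final strategy vector nor the stability of a Type 3 equilibrium can be computed in general. This holds for every rational payoff matrix allowed in [1], including the one fitted there to forum data. The first result holds on a single finite graph, even among trajectories that converge exponentially fast. The second concerns the discrete update rule, with the graph as part of the input.

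We first review earlier work, state the problems and fix notation. We then study the dynamics near Type 3 equilibria, and use them to build a network that collapses into deviance exactly when a given program halts.

## II. Related Work

Griffin et al. [2] proved that the convex hull of the strategies never grows, so consensus states are always Lyapunov stable. They obtained consensus when the imitation graph eventually freezes with a unique maximal vertex, and they conjectured convergence for small step sizes. Our obstruction is separate from the convergence question, since it persists when convergence is promised.

For pure strategies under imitate-the-best updating, periodic orbits can be arbitrarily long [3] and basic prediction problems are PSPACE-complete [4]. On a finite graph those models have finitely many states, so prediction remains decidable.

Chazelle [5] showed that finitely many averaging agents can simulate a Turing machine when each has its own programmable rule for choosing neighbors. As he does, we compute at a shrinking scale, using negated copies and a homogenizing coordinate. Andrade et al. [6] and Hirota [7] obtained undecidability for replicator dynamics by placing the program in a large payoff matrix. In our setting the rule and the two-strategy game are prescribed and common to all players. Only an undirected, unweighted graph and its initial state can be chosen.

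Our simulations use known devices. These are alternating registers [8], counter machines run in lengthening rounds with summable errors (as in [7]), and piecewise affine encodings of Turing machines [9]. The route from Hooper's theorem [10] to stability is due to Blondel et al. [11]. Undecidability has recently been established for stability of polynomial vector fields [12], [13] and for stationarity of rectified Hawkes processes [14]. Those results allow the equations to be designed. Our main task is to obtain the required equations from imitation, with control of all the remaining directions.

## III. Problem Statement

We fix the game and consider two questions about a static network.

1. *Prediction.* Given rational initial strategies whose trajectory is known to converge, determine the final strategy vector, even coarsely.
2. *Stability.* Given a graph and a rational Type 3 equilibrium, determine whether it is Lyapunov stable. That is, determine whether trajectories stay arbitrarily close to it when they start close enough.

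Theorem 6.1 answers the first question and Theorem 5.2 the second.

## IV. Preliminaries

Throughout, the payoff matrix is rational and satisfies
$$\mathbf A=\begin{bmatrix}a&b\\c&d\end{bmatrix},\qquad c>a>d>b,\quad d>0 .$$
The model in [1] also assumes $b<0$. Let $u(x,y)=(x,1-x)\mathbf A(y,1-y)^T$, and put
$$\alpha(y)=-\partial_xu>0,\qquad \beta(x)=\partial_yu>0,\qquad g(x)=u(x,x).$$
Then $g'=\beta-\alpha$.

Player $i$ cooperates with probability $x_i$ and earns $P_i=\sum_{j\in N(i)}u(x_i,x_j)$. With $s_+=\max(s,0)$, the update rule is
$$x(t+\epsilon)=x(t)+\epsilon f(x(t)),\qquad f_i=\frac{\sum_{j\in N(i)}(P_j-P_i)_+(x_j-x_i)}{\sum_{j\in N(i)}(P_j-P_i)_+}.\tag{1}$$
Here $0<\epsilon\le1$, and $f_i=0$ if no neighbor earns more than $i$. An equilibrium has *Type 3* if its strategies are not all equal and its payoffs are not all equal.

Since $f$ is discontinuous, by a solution of $\dot x=f(x)$ we mean a locally uniform limit of linearly interpolated trajectories of (1) from the given initial vector, along a sequence $\epsilon\to0$. Such limits exist by the Arzelà–Ascoli theorem.

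We write $|\cdot|$ for the maximum norm and $Dy(t)=(y(t+\epsilon)-y(t))/\epsilon$. The letter $C$ denotes constants that may change from line to line. A *circuit* is a composition of rational linear maps and coordinatewise positive parts. Circuits are Lipschitz and positively homogeneous, and they can express maxima, minima and absolute values.

**Lemma 4.1.** Suppose $Dy=-y+\psi$ and $\|\psi\|\le\frac12\|y\|+\phi$, where $\phi>0$ and $D\phi\ge-\phi/3$. If $\|y\|\le6\phi$ initially, then this holds at all times.

*Proof.* Inductively, $\|y(t+\epsilon)\|\le(1-\epsilon/2)6\phi(t)+\epsilon\phi(t)\le6\phi(t+\epsilon)$. ∎

We design graphs as *weighted networks*. These have finitely many *classes* and symmetric rational weights $m_{ij}\ge0$, with loops allowed. The weights multiply the terms in $P_i$ and in both sums of (1).

**Lemma 4.2.** Given a connected weighted network with at least two classes and a rational $\varsigma>0$, one can compute a connected simple graph, partitioned into classes of equal size, and an integer $K>1/\varsigma$, such that:

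- each vertex of class $i$ has $Km_{ij}$ neighbors in class $j$;
- for $i\ne j$, the adjacency block has Euclidean operator norm at most $\varsigma K$ on vectors with sum zero.

*Proof.* Choose $k$ so that all $km_{ij}$ are even integers, and a prime $q$ exceeding them. Let each class be $\mathbb F_q\times\mathbb F_q^{\,l}$, and put $K=kq^l$. Inside class $i$, use a circulant graph of degree $Km_{ii}$. For $i\neq j$, join $(s,v)$ to $(s',v')$ when $s+s'+v\cdot v'\in\{1,\dots,km_{ij}\}$.

Expand this condition in additive characters $\chi$. The coefficients have modulus at most one. The trivial character gives a constant matrix. Every other character gives the matrix $\chi(s)\chi(s')\chi(v\cdot v')$, of norm $q^{1+l/2}$. The norm in question is therefore at most $q^{2+l/2}=o(K)$ as $l\to\infty$. For large $l$, this spectral gap also makes each nonempty bipartite block connected. ∎

We divide all payoffs on this graph by $K$, which does not change $f$. States that are constant on classes then follow the weighted dynamics exactly.

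Suppose class $h$ has strategy $s$ with $g(s)>0$. We can raise its payoff by any positive rational amount by *padding*: we attach new classes of strategy $s$ that are adjacent only to $h$. By dividing the required weight among many such classes, we make their own payoffs uniformly as small as we like.

A class that earns more than all its neighbors is an *anchor*. Anchors do not move, and their padding imitates only them.

## V. Equilibrium Points of Type 3

### A. Realizing Prescribed Local Dynamics

**Definition 1.** A *rectifier field* on $\mathbb R^I$ is a rational linear map plus
$$\Pi(z)=\sum_{j\in J}\theta_j\,(z_{j'})_+\,\mathbf e_j .$$
Here $I$ is finite, $J\subset I$, the $\theta_j$ are positive rationals, and $j\mapsto j'$ is an injection from $J$ into $I\setminus J$.

**Theorem 5.1.** Given a rectifier field $V$, one can compute a connected simple graph and a rational Type 3 equilibrium $x^*$ with the following property. There are linear coordinates $(z,\omega,\varrho)$ for $x-x^*$, and norms, such that near $x^*$
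$$f_z=V(z)+O(\|\omega\|+\|\varrho\|+|z|^2),\qquad \|f_\omega+\omega\|\le\tfrac12\|\omega\|+O(\|\varrho\|+|z|^2),\tag{2}$$
and no update increases $\|\varrho\|$.

*Proof.* Since $g(1)>g(0)>0$, there are rationals $0<\sigma_0<\sigma_1<\sigma_2<\sigma_3<1$ with $g,g'>0$ on $[\sigma_0,\sigma_3]$ and $\frac12<\beta(\sigma_0)/\beta(\sigma_3)<2$.

We use small positive rationals $\nu,\theta,\tau,\varsigma$, chosen in this order. The first two will depend only on $\mathbf A$. By rescaling the coordinates in $J$, we may assume that every $\theta_j=\theta$. Write $V(z)=-z+M_0z+\Pi(z)$.

*Step 1: the target.* For each $i\in I$ take two *worker* classes $L_i$ and $U_i$, with base strategies $\sigma_1$ and $\sigma_2$. Denote their deviations by $y=(y_L,y_U)$.

Choose a symmetric $S$ such that $S-M_0$ is strictly triangular. Put $S_1=S+k\mathbf 1\mathbf 1^T$ and $S_2=-k\mathbf 1\mathbf 1^T$. Let $\Theta$ be the linear map $z\mapsto\Pi(z)-\Pi(-z)$, and define
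$$M=\begin{bmatrix}S_1&S_1-M_0-\Theta\\ S_2-M_0&S_2\end{bmatrix},\qquad \Psi_0(y)=My+\begin{bmatrix}\Pi(y_U)\\-\Pi(-y_U)\end{bmatrix}.$$
Fix an integer $k$ so large that the upper right block of $M$ is entrywise positive and the lower left block is entrywise negative. In the coordinates $z=-y_U$ and $\omega'=y_L+y_U$, the field $-y+\Psi_0(y)$ becomes
$$\big(V(z)+(M_0-S_2)\omega',\ \ -\omega'+(S-M_0)\omega'\big).\tag{3}$$

*Step 2: coupling anchors.* Consider an anchor of strategy $s$, joined to each worker class $i$ with weight $\tau w_i$. Its payoff changes by $\tau\beta(s)\sum_lw_ly_l$, and it pulls worker $i$ in the direction $s-x_i^*$. Associate with it the matrix and the *imbalance* vector
$$\big(\beta(s)w_iw_l(s-x_i^*)\big)_{i,l},\qquad \big(w_i(s-x_i^*)\big)_i .$$
We claim that $(M,0)$ is a nonnegative rational combination of such pairs.

First let $w$ be the indicator of two classes. If they have the same base strategy, the choices $s=\sigma_3$ and $s=\sigma_0$ give symmetric off-diagonal entries of either sign. If they are $L_i$ and $U_l$, then $s=\sigma_2$ gives a positive $(L_i,U_l)$ entry, and $s=\sigma_1$ gives a negative $(U_l,L_i)$ entry. In both cases the transposed entry is zero. This produces all off-diagonal entries of $M$.

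Next let $w$ have a single nonzero entry, equal to 1 or 2, and let $s\in\{\sigma_0,\sigma_3\}$. The resulting pairs of diagonal entry and imbalance are positive multiples of
$$(\beta(\sigma_3),1),\quad(2\beta(\sigma_3),1),\quad-(\beta(\sigma_0),1),\quad-(2\beta(\sigma_0),1).$$
These vectors positively span the plane, which proves the claim.

Clearing denominators gives a finite list of anchor classes with total $(q_0M,0)$ for a positive integer $q_0$. Put $Z=q_0\tau^2$.

*Step 3: ties between workers.* For $j\in J$, join $U_j$ to $U_{j'}$ with weight $\nu$, and join $U_j$ to $L_j$ with weight
$$\mu=\frac{\theta Z}{(\sigma_2-\sigma_1)\,\nu\,\beta(\sigma_2)} .$$
Call $L_j$ and $U_j$ *partners*. Give each worker class $i$ a loop of weight $\ell_i$, and a private anchor of strategy $x_i^*$ joined with weight $n_i$.

We impose two conditions at the base state. First, $P_i=1$. Second, $\partial P_i/\partial x_i$ equals $\partial P_{\bar\imath}/\partial x_i$ if $i$ has a partner $\bar\imath$, and equals zero otherwise. These are rational linear equations of the form
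$$(\ell_i+n_i)g=1+O(\nu)+o(1),\qquad \ell_ig'-n_i\alpha=O(\nu)+o(1).$$
The functions are evaluated at $x_i^*$, the constant in $O(\nu)$ depends only on $\mathbf A$, and $o(1)$ refers to $\tau\to0$.

The limiting solution is $\ell_i=\alpha/(g\beta)$, $n_i=g'/(g\beta)$. Thus, for small $\nu$ and then small $\tau$, both weights are positive and $n_ig<1$. The total weight at each worker is bounded in terms of $\mathbf A$ alone. The second condition gives
$$P_{U_j}-P_{L_j}=\nu\beta(\sigma_2)\,y_{U_{j'}}+O(|y|^2).\tag{4}$$

For small $\tau$, all intended anchors so far earn less than 1. Pad the coupling anchors to one common payoff, so slightly above 1 that they contribute less than $Z$ to each worker's denominator in (1). Then pad the private anchors so that every such denominator equals $Z$.

The total imbalance is zero, so the base state $x^*$ is an equilibrium. It has Type 3. Now apply Lemma 4.2.

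*Step 4: expansion at every vertex.* Let $\varrho$ be the deviation on anchors and padding, with the maximum norm. Near $x^*$ this norm cannot increase. The workers' field is Lipschitz there, so we may set $\varrho=0$ at a cost of $O(\|\varrho\|)$.

Let $y$ now be an arbitrary deviation on the worker vertices, and let $\Delta P$ be the linear part of the change in payoffs. For a worker $v$, we have $f_v=-y_v+\Psi_v(y)+O(|y|^2)$, where
$$ZK\,\Psi_v(y)=\sum_{\text{anchors }h\sim v}\Delta P_h\,(x_h^*-x_v^*)+\sum_{\text{partners }w\sim v}(\Delta P_w-\Delta P_v)_+\,(x_w^*-x_v^*).\tag{5}$$
Indeed, $\Delta P_v$ cancels from the first sum because the imbalance is zero. Every other worker neighbor has the same base payoff and base strategy as $v$, so it contributes only at second order. On class-constant vectors, Step 2 and (4) give $\Psi=\Psi_0$.

Write $y=\bar y+\omega''$, where $\bar y$ is class-constant and $\omega''$ sums to zero on each class. Measure these vectors by their largest root mean square over a class.

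Replacing $\bar y$ by $y$ changes the anchor part of $\Psi$ by $O(\varsigma)\|\omega''\|$, with a constant that depends only on the weighted network. On workers, $\Delta P$ has norm at most some $C_0$ depending only on $\mathbf A$. The partner part therefore changes by at most
$$\frac{2C_0\mu(\sigma_2-\sigma_1)}{Z}\|\omega''\|=\frac{2C_0\theta}{\nu\beta(\sigma_2)}\|\omega''\| .$$
Hence $\theta$ and $\varsigma$ can be chosen so that $\|\Psi(y)-\Psi_0(\bar y)\|\le\frac16\|\omega''\|$.

Define $z$ and $\omega'$ from $\bar y$, and put $\omega=(\omega',\omega'')$. Since $S-M_0$ is nilpotent, there is a norm for $\omega'$ in which it has operator norm at most $1/3$. Scale this norm so that the $\omega'$-component of $\Psi(y)-\Psi_0(\bar y)$ has norm at most $\frac16\|\omega''\|$.

With $\|\omega\|=\|\omega'\|+\|\omega''\|$, the $\omega$-component of $\Psi$ then has norm at most $\frac13\|\omega\|$. Together with (3), this gives (2) after absorbing the terms $O(\|\omega\|^2)$. ∎

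**Remark 1.** Let $o\in I\setminus J$. Before solving for $\ell_i$ and $n_i$, we may attach to $L_o$ one more class $T$, with weight at most $\tau$ and payoff always below $1/2$. The workers do not imitate $T$. By balance, a small deviation $y_T$ changes only the denominator of $f_{L_o}+y_{L_o}$. So on class-constant states with $\varrho=0$, the estimates (2) hold with the extra error $O\big(|y_T|(|z|+\|\omega\|)\big)$. Their constants do not depend on $K$ or on the network beyond $T$. Also, $y_{L_o}=z_o+O(\|\omega\|)$.

### B. Stability Is Undecidable

**Theorem 5.2.** Fix $\mathbf A$ as in Section IV and a rational $\epsilon\in(0,1]$. No algorithm decides, given a finite connected simple graph and a rational Type 3 equilibrium, whether that equilibrium is Lyapunov stable under (1).

*Proof.* A Turing machine is *mortal* if it halts from every state and every two-sided infinite tape. Hooper [10] proved that mortality is undecidable. We construct an equilibrium that is stable exactly when a given machine is mortal.

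*Encoding.* For the alphabet $\{0,\dots,k-1\}$, encode a half-tape $s_1s_2\dots$ by $\sum_i2s_i(2k)^{-i}$. This number lies in $I_{s_1}$, where $I_s=[\frac{2s}{2k},\frac{2s+1}{2k}]$. A configuration becomes a point $p\in\mathbb R^3$, consisting of an integer code for the state and scanned symbol, and the two half-tapes.

Let $\mathcal B$ be the union of the disjoint boxes $\{i\}\times I_s\times I_{s'}$ with non-halting code $i$. One machine step is a rational affine map on each box. An infinite run gives an orbit that stays in $\mathcal B$. Conversely, decode a number by reading valid digits for as long as possible, and then filling with zeros. Decoding commutes with steps on $\mathcal B$, so an orbit that stays in $\mathcal B$ gives an infinite run.

Let $\operatorname{clip}(v,t)=\max(-t,\min(v,t))$, applied coordinatewise. Clip the affine map of each box at level $k_1(1-k_2\operatorname{dist}(p,\text{box}))_+$, with distance in the maximum norm, and add the results. For large integers $k_1,k_2$, this extends the step map to $\mathbb R^3$.

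Replace each additive constant in this extension by that multiple of a new variable $r$. This gives a circuit $\phi(p,r)$. In the same way, $\operatorname{dist}(p,\mathcal B)$ gives a circuit $\delta(p,r)$. Define a circuit $\Phi$ by
$$r^+=(r-|w|)_+,\qquad w^+=\min\big(r^+,|w|+|\delta(p,r)|\big),\qquad p^+=\operatorname{clip}\big(\phi(p,r),k_1r^+\big).$$

An infinite run gives a bounded orbit of $\Phi$ with $r=1$ and $w=0$. Conversely, suppose that an orbit never reaches the origin. Then $r>0$ always. Also $w^+\ne r^+$, since equality would make the next $r$ zero. So $|w|$ is nondecreasing and is subtracted from $r$ at every step. This forces $w=\delta=0$ throughout, and $p/r$ is an orbit in $\mathcal B$. Thus, if the machine is mortal, every orbit of $\Phi$ reaches zero.

Write $\Phi=A_l\circ(\cdot)_+\circ\dots\circ(\cdot)_+\circ A_0$ with linear maps $A_j$. Let $\Sigma$ be the simultaneous update
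$$v^j\leftarrow(p^j)_+\ \ (1\le j\le l),\qquad p^{j+1}\leftarrow A_jv^j\ \ (1\le j<l),\qquad p^1\leftarrow A_0A_lv^l .$$
Each block travels independently around this cycle. If the machine is mortal, all orbits of $\Sigma$ reach zero. Otherwise $\Sigma$ has a bounded orbit $(\hat z_k)$. This orbit is bounded away from zero, because the value $r=1$ is recovered from each $\hat z_k$ by one of finitely many circuits.

Compute an integer $\Lambda\ge\max(2,2\operatorname{Lip}\Sigma)$, and apply Theorem 5.1 to the rectifier field $V=(\Lambda\Sigma-\mathrm{id})/\epsilon$. Near $x^*$, one update satisfies
$$z^+=\Lambda\Sigma(z)+O(\|\omega\|+\|\varrho\|+|z|^2),\qquad\|\omega^+\|\le(1-\epsilon/2)\|\omega\|+O(\|\varrho\|+|z|^2).$$

*The mortal case.* Every unit vector has an iterate under $2\Lambda\Sigma$ of norm less than $1/2$. By compactness, boundedly many steps suffice. Homogeneity then gives $|(\Lambda\Sigma)^kz|\le C2^{-k}|z|$.

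For large $k_0$, the Lipschitz function $\mathcal L(z)=\sum_{k<k_0}|(\Lambda\Sigma)^kz|$ is comparable to $|z|$ and satisfies $\mathcal L(\Lambda\Sigma z)\le\mathcal L(z)-|z|/2$. For large $C'$, the function $\mathcal N=\mathcal L(z)+C'\|\omega\|$ therefore obeys $\mathcal N^+\le\gamma\mathcal N+C\|\varrho\|$ near $x^*$, with $\gamma<1$. Since $\|\varrho\|$ does not increase, $x^*$ is stable.

*The immortal case.* Start with $z_0=r_0\hat z_0$ and $\omega=\varrho=0$, and put $r_k=\Lambda^kr_0$. We claim that
$$\|\omega_k\|\le C_1r_k^2,\qquad|z_k-r_k\hat z_k|\le C_2r_k^2$$
as long as $r_k\le r_*$, for constants independent of $r_0$.

If $C_2r_*\le1$, these bounds give $|z_k|\le Cr_k$ with $C$ independent of $C_1,C_2$. At the next step, the two quantities are then at most $(C_1+C)r_k^2$ and $\big(\tfrac12\Lambda^2C_2+C(C_1+1)\big)r_k^2$. The induction closes if we take $C_1$ large, then $C_2$ large, and then $r_*$ small.

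Now take $r_0=\Lambda^{-k}r_*$ with $k\to\infty$. These arbitrarily small perturbations reach a fixed distance from $x^*$, so $x^*$ is unstable. ∎

## VI. Convergence to a Final Strategy Vector That Cannot Be Predicted

**Theorem 6.1.** Fix $\mathbf A$ as in Section IV, a number $\eta\in(0,\frac12)$, and a recursively enumerable set $\mathcal S\subset\mathbb N$. There are a finite connected simple graph, two equilibria $x^{\rm C},x^{\rm D}$, and a computable sequence of rational strategy vectors $x^{(n)}$ with the following properties.

1. A set of players, the *crowd*, contains at least a fraction $1-\eta$ of the vertices. Its members have strategy 1 in $x^{\rm C}$ and in every $x^{(n)}$. They have strategy at most $\eta$ in $x^{\rm D}$.
2. For every $\epsilon\in(0,1]$, the trajectory from $x^{(n)}$ converges to $x^{\rm D}$ if $n\in\mathcal S$, and to $x^{\rm C}$ otherwise.
3. The distance to the limit is at most $C_ne^{-t/7}$, with $C_n$ independent of $\epsilon$. Hence the same limits hold for solutions of $\dot x=f(x)$ in the sense of Section IV.

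Taking $\mathcal S$ to be the halting set makes the prediction problem undecidable on this one graph. Since Theorem 5.1 is exact only to first order, we begin with a machine that tolerates decaying errors.

### A. A Counter Machine That Tolerates Errors

In this subsection, time is denoted by $s$, and $D$ has step $h\in(0,1/4]$.

**Lemma 6.2.** There are a rectifier field $F$, a coordinate $o\notin J$, computable rational vectors $\zeta^{(n)}$ and computable rationals $\delta_n>0$ with the following property. Suppose
$$D\zeta=F(\zeta)+\mathcal E,\qquad\zeta(0)=\zeta^{(n)},\qquad|\mathcal E(s)|\le\delta_ne^{-s}.$$
Then $\zeta_o\ge-2$ always. If $n\notin\mathcal S$, then $\zeta_o\le-1/2$ always. If $n\in\mathcal S$, then $\zeta_o\ge1$ at some time bounded independently of $h$ and $\mathcal E$.

*Proof.* Implied constants are independent of $n$, $h$ and $\mathcal E$. Write $\delta=\delta_n$.

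*Step 1: the transition circuit.* By Minsky [15], $\mathcal S$ is the halting set of a machine with finitely many counters, with the input in the first counter. Each step depends on the state and on which counters vanish, and it changes each counter by at most one. Make the halting state absorbing.

Encode configuration $j$ as $\mathbf k_j=(1,\text{state indicator},\text{counters})$. There is a circuit $\hat\Phi$ such that
$$\hat\Phi(\upsilon\mathbf k_j+E)=\upsilon\mathbf k_{j+1}+E',\qquad|E'|\le|E|,\tag{6}$$
whenever $E$ has first entry zero and $|E|\le\upsilon/3$. To build it, read $\upsilon$ from the first entry. The expression $(3x-\upsilon)_+-(3x-2\upsilon)_+$ turns each state entry or counter into an exact bit in $\{0,\upsilon\}$. The operations $\upsilon-x$ and $(x+y-\upsilon)_+$ then compute the next state and the counter increments. Put $\Phi=\frac34\hat\Phi$.

*Step 2: the equations.* Constants below stand for multiples of a variable with derivative zero and initial value 1. Let
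$$\operatorname{sat}x=(x+1)_+-(x-1)_+-1,\qquad \mathcal G(x,t)=(x+t)_+-t_+ .$$
The value $\mathcal G(x,t)$ lies between $0$ and $x$. It equals $x$ if $t\ge|x|$, and it equals $0$ if $t\le-|x|$. We use a clock, two vector registers and an output:
$$\begin{aligned}
&D\chi=\chi_1,\qquad D\chi_1=\chi_2,&&D\chi_2=-\operatorname{sat}\chi,\\
&DX=\tilde X-X+\mathcal G(\varphi-\tilde X,\ \chi-5),&&D\tilde X=X-\tilde X,\\
&DY=\tilde Y-Y+\mathcal G(\tilde X-\tilde Y,\ -\chi-5),&&D\tilde Y=Y-\tilde Y,\\
&Do'=(2\tilde Y_{\rm halt}-\tilde Y_{\rm first})_+,&&Do=o'-o.
\end{aligned}$$
Write $\Phi$ with alternating linear and rectifying layers, beginning and ending with linear ones. Give each gate a variable $v$ with $Dv=-v+\text{gate}(\text{inputs})$. The circuit's input is $\tilde Y$, and $\varphi$ is its output.

Initially, $(\chi,\chi_1,\chi_2)=(1,1,2\Omega)$, the vectors $X,\tilde X,Y,\tilde Y$ equal $\rho\mathbf k_0$, the gates are zero, and $o=o'=-1$. We take
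$$\rho=\frac{\gamma_1}{n+1},\qquad\Omega=\frac{n+1}{\gamma_2},\qquad\delta=\frac{\gamma_2}{(n+1)^2},$$
with fixed rationals $0<\gamma_2\ll\gamma_1\ll1$.

Every argument of a positive part involves only variables with linear equations. So the system has the form $D\mathbf w=A_1\mathbf w+A_2(A_3\mathbf w)_+$ with $A_3A_2=0$. Define $F$ on variables $(\mathbf w',p,v)$ by setting $\mathbf w=\mathbf w'+A_2v$ and
$$D\mathbf w'=A_1\mathbf w,\qquad Dp=A_3A_1\mathbf w-2(p-A_3\mathbf w),\qquad Dv=p_+ .$$
Start with $v=0$ and $p=A_3\mathbf w$. Then $F$ is a rectifier field, and $o$ is a coordinate of $\mathbf w'$. In the presence of errors,
$$D(p-A_3\mathbf w)=-2(p-A_3\mathbf w)+O(\delta e^{-s}).$$
Hence $\mathbf w$ satisfies the original equations with errors $O(\delta e^{-s})$.

Adding the tail sum $h\sum_{s'\ge s}\mathcal E(s')$ to a variable removes the error $\mathcal E$ from its equation, and changes the variable by $O(\delta e^{-s})$. Do this for the constant variable, then for $\chi_1$, and then for $\chi$. Divide all variables by the resulting constant, which is $1+O(\delta)$. We may now assume that constants are exact and that $|D^3\chi+\operatorname{sat}\chi|\le0.01$. The other errors remain $O(\delta e^{-s})$.

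*Step 3: the clock.* Suppose that at some time, which we call $0$, we have $\chi\ge-10$, $D\chi\ge0$ and $D^2\chi=\Omega'\ge400$. Then $\chi$ is nondecreasing on $[0,2]$. Summing $D^3\chi\ge-1.01$ three times gives
$$\chi(s)\ge-10+\tfrac12s(s-h)(\Omega'-0.34s)\ge10\qquad(1\le s\le2.5\Omega').$$
Let $s_*$ be the first time after 1 with $\chi<10$. On $[1,s_*)$ we have $D^3\chi\le-0.99$. So $s_*$ is bounded in terms of the state at time 0, uniformly in $h$.

At both $s_*-h$ and $s_*$ we have $D^2\chi\le\Omega'+2.5-0.99s\le-1.4\Omega'$. Since $D\chi(s_*-h)<0$, also $D\chi(s_*)<0$. Thus $-\chi$ satisfies the same hypotheses at $s_*$, with $\Omega'$ multiplied by at least $1.4$.

Time therefore divides into phases $k=0,1,\dots$ in which $(-1)^k\chi\ge0$. Phase $k$ contains a *plateau* of length at least $2\Omega(1.4)^k$ on which $|\chi|\ge10$, and it ends at most two time units after the plateau. Its starting time $s_k\ge k$ is bounded independently of $h$ and $\mathcal E$.

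*Step 4: one round.* Call the register and gate variables the *data*, and assume for now that they are bounded by 1. Put $\Delta=e^{-\Omega/2}+\delta$. Let $q_j$ be the value of $(Y+\tilde Y)/2$ at time $s_{2j}$.

During phase $2j$, the $\mathcal G$-term for $Y$ vanishes. So $(Y+\tilde Y)/2$ changes by $O(\delta e^{-2j})$, and $Y-\tilde Y$ relaxes to zero. The gates relax to their inputs. Up to errors, each entry of $X$ and $\tilde X$ is updated by a convex combination of the corresponding entries of $X,\tilde X,\varphi$. Throughout the phase, the data are therefore bounded by a constant times their size at its start, plus $O(\delta)$.

On the plateau, $DX=\varphi-X$ up to errors. Apply Lemma 4.1 successively to the gate layers, to $X$ and to $\tilde X$. At the end of the plateau, the data are within $O(\Delta e^{-2j})$ of the rest state with $Y=\tilde Y=q_j$ and $X=\tilde X=\Phi(q_j)$. This state is at rest for every $\chi\ge0$, and the equations are Lipschitz. So the estimate persists until the phase ends.

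In phase $2j+1$, the same argument applies with $X$ held and $Y$ copying it. Thus
$$q_{j+1}=\Phi(q_j)+O(\Delta e^{-2j}).$$
By the convex-combination property, $\tilde Y$ stays within $O(\Delta e^{-2j})$ of the segment $[q_j,q_{j+1}]$ during these two phases.

*Step 5: all rounds.* Write $q_j=\rho(3/4)^j(\upsilon_j\mathbf k_j+E_j)$, where $E_j$ has first entry zero. By (6), both $|\upsilon_{j+1}-\upsilon_j|$ and $|E_{j+1}|-|E_j|$ are at most
$$C(n+j+2)\,2^{-j}\Delta/\rho .$$
These bounds sum to $O(\gamma_2/\gamma_1)$. Inductively, $|\upsilon_j-1|$ and $|E_j|$ stay below $0.01$, and the data stay $O(\gamma_1)$. This justifies the use of (6) and the assumption in Step 4.

If the machine never halts, then $2\tilde Y_{\rm halt}-\tilde Y_{\rm first}<0$ always, so $o=-1+O(\delta)$. If it halts, this expression is at least $\frac12\rho(3/4)^j$ throughout phase $2j$ for all $j$ past the halting time. That phase lasts at least $1.96^j$. Hence $o'$ and $o$ tend to infinity, uniformly in $h$ and $\mathcal E$. In both cases $o\ge-1-O(\delta)$. ∎

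### B. From a Halting Signal to an Outbreak

*Proof of Theorem 6.1.* Choose a positive rational $\lambda\le1/15$ with $\lambda\operatorname{Lip}F\le1/100$. Take the weighted network of Theorem 5.1 for $V(z)=-z/6+\lambda F(z)$.

*Step 1: the additional classes.* Choose rationals $m>0$ with $m(c+|b|)<a$, and $\varkappa\in(d/a,1)$. Let $\xi<\min(\eta/2,1/20)$ be a sufficiently small positive rational. Add the following classes.

| Class | Base strategy | Joined to (weight) |
|---|---|---|
| $T$ | $1-\xi$ | $L_o$ ($\xi$) |
| $W$ | $0$ | $T$ ($1$) |
| $Q$ | $\xi$ | $W$ ($m$) |
| $H$ | $1$ | $Q$ ($\xi$) |
| $B_1,B_2$ | $1-\xi$ | $H$ ($\varkappa m/2$ each) |

After applying Lemma 4.2, we give each vertex of $H$ another $\xi K$ neighbors, each of degree one and strategy 1. These form the crowd, and we include them in $P_H$ with weight $\xi$. For large $K$, they make up a fraction at least $1-\eta$ of the graph, and their normalized payoffs are $O(1/K)$.

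Call $T,Q,B_1,B_2$ *pinned*. Give each of them two anchors, with strategies 0 and 1. These anchors have weight $\xi$, except for the cooperating anchor of $T$. Its weight is chosen so that $P_T=P_W$ at the base state. This weight is $(c+md-b)/a+O(\xi)>0$.

Multiply all the new weights, including that of the crowd, by a common factor small enough for Remark 1 to apply. We measure payoffs of the new classes in units of this factor.

Finally, pad the defecting anchor of each pinned class to a large payoff $R$. Pad its cooperating anchor so that the class is at rest in the base state. This is a rational linear equation whose solution is of order $R$. The constant $R$ is chosen before $K$ and independently of $n$.

Let $y$ denote deviations from the base state. All states below are class-constant, with anchors and padding at their base values. For a pinned class $i$,
$$f_i+y_i=\frac{\sum_jm_{ij}(P_j-P_i)_+(x_j-x_i^*)}{\sum_jm_{ij}(P_j-P_i)_+}.\tag{7}$$
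The numerator vanishes at the base state. Both sums have Lipschitz constants independent of $R$, and the denominator is of order $R$. So (7) has Lipschitz constant $O(1/R)$. It depends on the workers only through $y_{L_o}$. In particular, the pinned deviations $y_{\rm pin}$, started at zero, satisfy $y_{\rm pin},Dy_{\rm pin}=O(1/R)$ forever.

*Step 2: who imitates whom.* For large $R$, up to errors $O(\xi)$,
$$P_W=u(x_W,1)+m\,u(x_W,0),\qquad P_Q=m\,u(0,x_W),$$
$$P_H=\varkappa m\,u(x_H,1),\qquad P_{B_i}=\tfrac12\varkappa m\,u(1,x_H).$$
For small $\xi$ and large $K$, it follows that:

- $W$ never imitates $Q$;
- $H$ always earns more than $B_1$, $B_2$ and the crowd;
- $P_Q<P_H$ if $x_W=0$, because $d<\varkappa a$;
- $P_Q>P_H$ if $x_W\ge1-3\xi$, because $c>\varkappa c$.

In particular, the base state is an equilibrium, which we call $x^{\rm C}$. Put $\Gamma=P_T-P_W$ and $\beta_*=\beta(1-\xi)$. Then
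$$\Gamma=k_Wx_W+\xi\beta_*\,y_{L_o}+O(|y_{\rm pin}|),\tag{8}$$
where $k_W=\beta_*+\alpha(1-\xi)+m\alpha(\xi)\ge\beta_*$. The remainder is a polynomial that vanishes when $y_{\rm pin}=0$.

*Step 3: the workers always converge.* Define $x^{(n)}$ by changing only the workers in $x^{\rm C}$, so that $z=r_0\zeta^{(n)}$ and $\omega=0$. The small rational $r_0>0$ is fixed below.

Let $\mathcal N=|z|+C'\|\omega\|$ with $C'$ large. Remark 1 gives
$$D\mathcal N\le-\big(\tfrac16-\tfrac1{100}\big)\mathcal N+O(\mathcal N^2+\mathcal N/R)\le-\mathcal N/7$$
when $R$ is large and $\mathcal N_0=r_0|\zeta^{(n)}|$ is small. Thus $\mathcal N\le\mathcal N_0e^{-t/7}$ for all $t$.

*Step 4: the computation.* Call a time *quiet* if $\Gamma\le0$ at all earlier times. At quiet times, $W$, $H$ and the crowd have not moved. Lemma 4.1, applied first to (7) and then to (2) with Remark 1, gives
$$y_{\rm pin}=O(\mathcal N_0e^{-t/7}),\qquad \|\omega\|+|Dz-V(z)|=O(\mathcal N_0^2e^{-2t/7}).$$
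Put
$$r(t)=r_0(1-\epsilon/6)^{t/\epsilon},\qquad \zeta=z/r,\qquad h=\frac{\lambda\epsilon}{1-\epsilon/6},\qquad s=\frac{ht}{\epsilon}.$$
Then $r\ge r_0e^{-t/5}$ and $\lambda t\le s\le0.08t$. By homogeneity, each update changes $\zeta$ by $h(F(\zeta)+\mathcal E)$, where
$$|\mathcal E|=\frac{|Dz-V(z)|}{\lambda r}\le Cr_0|\zeta^{(n)}|^2e^{-3t/35}\le Cr_0|\zeta^{(n)}|^2e^{-s}.$$
The constant $C$ is independent of $n$ and $\epsilon$. So we can compute from $n$ a value of $r_0$ for which Step 3 applies, $|\mathcal E|\le\delta_ne^{-s}$, and $|y_{L_o}/r-\zeta_o|\le1/4$. Lemma 6.2 then governs $\zeta$ at quiet times. If these times end, we continue the comparison solution with $\mathcal E=0$.

As long as $\zeta_o<1$, we have $|y_{L_o}|\le3r$. Lemma 4.1 and (7) give $y_{\rm pin}=O(r/R)$ at quiet times up to and including the first time with $\zeta_o\ge1$. At these times, (8) yields
$$\left|\frac{\Gamma}{\xi\beta_*r}-\zeta_o\right|\le\frac14+O(1/R)<\frac12 .$$

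If $n\notin\mathcal S$, then $\Gamma<0$ at every quiet time. So all times are quiet, and the trajectory converges to $x^{\rm C}$ at the stated rate. If $n\in\mathcal S$, then $\Gamma>0$ at some time bounded independently of $\epsilon$.

*Step 5: the outbreak.* When $\Gamma>0$, we have $Dx_W=x_T-x_W$. If $x_W\le1/2$, this speed is at least $1/3$. All speeds are at most 1, so (8) gives
$$D\Gamma\ge\beta_*(1/3-\xi)-O(1/R)>0 .$$
If $x_W\ge1/2$, it stays so, and (8) gives $\Gamma>0$ directly. Thus $\Gamma$ remains positive forever.

After a further bounded time, $x_W\ge1-3\xi$ permanently. From then on, $W$ imitates only $T$, the class $H$ imitates only $Q$, and the crowd imitates only $H$.

On these classes and the pinned ones, the dynamics now read $Dx=-x+\psi(x,y_{L_o})$. The pinned components of $\psi$ come from (7), and the others are $x_T$, $x_Q$ and $x_H$. Use the norm
$$\max\big(|y_{\rm pin}|,\ \tfrac12|y_W|,\ \tfrac12|y_H|,\ \tfrac14|y_{\rm crowd}|\big).$$
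For large $R$, the map $\psi(\cdot,0)$ is a $\frac12$-contraction of the cube. Let $x^{\rm D}$ be its fixed point, extended by base values elsewhere.

At $x^{\rm D}$ we have $x_W=x_T\ge1-2\xi$, so the imitation pattern above holds there, and $x^{\rm D}$ is an equilibrium. It is independent of $n$ and $\epsilon$. Its crowd has strategy $x_Q\le2\xi<\eta$. Step 3 and Lemma 4.1 give convergence to $x^{\rm D}$ with distance at most $C_ne^{-t/7}$. ∎

**Remark 2.** Take $\mathcal S$ to be the halting set and $\epsilon$ rational. The time at which the crowd begins to defect then has no computable bound in terms of $n\in\mathcal S$, since exact simulation up to that bound would decide $\mathcal S$. Likewise, no computable stopping rule turns simulation into a correct forecast for all convergent trajectories on this graph. This includes the rule of stopping when the updates become small, which is used in [1].

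## VII. Conclusion

Imitation in a single prisoner's dilemma, with rational payoffs and $d>0$, can carry out arbitrary computations on a finite network. As a result, a guarantee of convergence does not make the spread of deviance predictable. For a fixed rational step size, there is also no effective general test for the stability of Type 3 equilibria.

These are worst-case results. The graphs are large and engineered, and the constructions use exact payoff ties and exact initial strategies. We claim no robustness to noise, and prediction may well be feasible on typical networks. Theorem 5.2 is proved only for the discrete rule, and we leave its analogue for $\dot x=f(x)$ open.
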